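\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\gas}{\texttt{GAS-DRO}}
\newcommand{\inner}{\texttt{InnerMax}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{Stationary Convergence of GAS-DRO via\\ a Single Lagrangian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stationary convergence of \gas, the algorithm of Wen and Yang for Distributionally Robust Optimization (DRO) with generative ambiguity sets. We measure the inner error with the Lagrangian, evaluated at a multiplier of the proximal point. Each loop is then handled by expanding one square, and all sampling error by one application of the Azuma--Hoeffding inequality. No constraint-violation estimate or union bound is needed. The proof gives the original constants, and a sampling term of order $(nH)^{-1/2}$ in place of $n^{-1/2}$ for $H$ rounds of $n$ samples. It also relaxes a feasibility condition that the original argument uses tacitly. An example shows that this condition cannot simply be dropped.
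\end{abstract}

\section{Introduction}

Distributionally Robust Optimization (DRO) chooses a decision against the least favorable member of a set of distributions. \citet{wen2026} take this set to be the generative models whose reconstruction loss is within a budget. Their algorithm \gas{} searches for an adversarial model by dual descent, samples from it, and makes a gradient step on the decision. Their main result (their Theorem~2) bounds the gradient of the Moreau envelope of the worst-case loss with high probability.

The existing analysis has several layers: a regret lemma for the dual variable, a convergence theorem for the inner loop, two concentration estimates in every outer round, and a descent argument for the envelope. Joining these layers calls for further work. First, the concentration estimates must hold in all $H$ rounds, and a union bound would introduce a dependence on $\log H$ that the theorem does not have. Second, the descent argument treats the adversarial model as feasible, although dual descent can exceed the budget. For a related convex problem, \citet{zhang2026} address the second point with two more layers. They bound the constraint violation and then convert it into an error in the loss.

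We shorten the argument by changing the two quantities that are estimated. For the inner loop we estimate a Lagrangian gap, which accounts for suboptimality and infeasibility together and telescopes directly. For the samples we estimate only one average of loss differences over the whole run.

The contributions are as follows.
\textbf{(1)} We prove the stationarity bound with its original constants (Theorem~\ref{thm:outer}). The argument consists of the one-line estimate \eqref{eq:innerstep}, the chain \eqref{eq:chain}, and the tail bound \eqref{eq:noise}.
\textbf{(2)} We recover both inner-loop guarantees of Wen and Yang (Theorem~\ref{thm:inner}). Their perturbation argument for the KL bound is replaced by the observation that the dual variable cannot increase while it is above its optimal value.
\textbf{(3)} We state the feasibility condition on which the theorem rests, and show that the bound can fail without it (Proposition~\ref{prop:example}).

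\section{Related Work}

\textbf{DRO with Generative Models}.
The closest work is \citet{wen2026}, whose theorems we reprove without using their lemmas. A version for diffusion models appeared in \citet{wen2025}. \citet{zhang2026} study a similar double loop with a Sinkhorn constraint and a convex loss. They point out that the inner iterates may be infeasible, and their treatment leaves a residual that does not decrease with the number of iterations.

\textbf{Weakly Convex Optimization}.
The use of the Moreau envelope as a potential, including the strong convexity estimate \eqref{eq:growth}, is due to \citet{davis2018}. \citet{jin2020} adapted it to an approximate max-oracle. We keep this step as it is; the simplification lies in how the inner loop and the samples enter it. Martingale bounds on accumulated sampling error are standard in stochastic approximation \citep{nemirovski2009}.

\textbf{Dual Subgradient Methods}.
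Expanding the squared distance to an arbitrary comparison point is the classical subgradient argument \citep{zinkevich2003,nedic2009}, and both \citet{wen2026} and \citet{zhang2026} use it. What we add is the choice of a multiplier \emph{at the proximal point} as the comparison point. Bounding the violation by the final dual variable follows \citet{nedic2009} and \citet{neely2014}. Threshold inductions for dual variables are familiar from online allocation \citep{balseiro2023}.

\section{DRO with Generative Ambiguity Set}

\textbf{Worst-Case Loss}.
Let $\{P_\theta\}_{\theta\in\Theta}$ be a family of generative models, and let $J(\theta)$ be the reconstruction loss on a nominal distribution $P_0$. For a budget $\epsilon>0$, the ambiguity set is $\A_\epsilon=\{\theta:J(\theta)\le\epsilon\}$, assumed nonempty. For a decision $w\in\mathbb{R}^m$, define
\[
F_\theta(w)=\E_{x\sim P_\theta}[f(w,x)],\qquad
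\ell_\theta(w,\mu)=F_\theta(w)-\mu\,(J(\theta)-\epsilon),\qquad
\phi(w)=\sup_{\theta\in\A}F_\theta(w).
\]
The original theorem writes $\phi$ as a maximum over $\theta$ without specifying the range. We allow any nonempty $\A\subseteq\Theta$, which covers both $\A=\Theta$ and $\A=\A_\epsilon$. Throughout, we use the same regularity conditions as the original proofs.

\begin{assumption}\label{asm}
For every $x$, the function $f(\cdot,x)$ is $L$-Lipschitz and has a $\beta$-Lipschitz gradient, where $L,\beta>0$. Moreover, $|f|\le\bar f$ and $0\le J\le\bar J$. We write $G=\max\{\epsilon,\bar J\}$, so that $|J-\epsilon|\le G$.
\end{assumption}

Stationarity is measured by the gradient of the Moreau envelope
\[
M(w):=\phi_{\frac1{2\beta}}(w)=\min_u\big\{\phi(u)+\beta\|u-w\|^2\big\}.
\]
The minimizer $\hat w$ is the \emph{proximal point} of $w$.

\textbf{Generative Models}.
A sample from $P_\theta$ is produced as $T(\theta,\xi)$ from a random seed $\xi$ whose law does not depend on $\theta$. For the KL bound only, we also need the family to be \emph{likelihood-based}. This means that $P_0$ has finite entropy $h(P_0)$, that $P_\theta$ is the $x$-marginal of a density $p_\theta(x,z)$, and that for a fixed encoder $q$,
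\begin{equation}\label{eq:elbo}
\E_{x\sim P_0}\E_{z\sim q(\cdot|x)}\Big[\log\frac{q(z|x)}{p_\theta(x,z)}\Big]=J(\theta)+R+c,
\end{equation}
where the prior matching loss $R$ and the constant $c$ do not depend on $\theta$. This is the usual decomposition of the training objective for VAEs \citep{kingma2014} and diffusion models \citep{ho2020}. We put $C_1=c-h(P_0)$.

\section{Algorithm}

Algorithm~\ref{alg} recalls \gas. As in the original analysis, $w_1$ is the initial decision and the Lagrangian is maximized exactly. All maps, including the choice of maximizer, are taken to be measurable.

\begin{algorithm}[ht]
\caption{\gas{} \citep{wen2026}}\label{alg}
\KwIn{Decision $w_1$; initial dual variable; step sizes $\eta,\lambda$; integers $H,K,n\ge1$.}
\For{$j=1,\dots,H$}{
  \tcp{InnerMax at $w=w_j$, from a reset or carried-over value $\mu_1\ge0$}
  \For{$k=1,\dots,K$}{
    $\theta_k\in\arg\max_{\theta\in\Theta}\ell_\theta(w,\mu_k)$\;
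    $\mu_{k+1}=\max\{0,\ \mu_k+\eta(J(\theta_k)-\epsilon)\}$\;
  }
  \tcp{Outer step}
  Draw $k_j$ uniformly from $\{1,\dots,K\}$ and set $\theta^{(j)}=\theta_{k_j}$\;
  Generate $x_{j,i}=T(\theta^{(j)},\xi_{j,i})$ for $i=1,\dots,n$\;
  $w_{j+1}=w_j-\lambda g_j$, where $g_j=\frac1n\sum_{i}\nabla_wf(w_j,x_{j,i})$\;
}
\Return $w_j$ for a uniform $j\in\{1,\dots,H\}$\;
\end{algorithm}

The seeds and the selection indices are mutually independent. We write $\E_k$ for the average over $k$ within one call of \inner. We write $\E_{j,k}$ for the average over the output index $j$ and all selections $\kappa=(k_1,\dots,k_H)$. High-probability statements refer to the remaining randomness, namely the seeds.

\section{Analysis}

We begin with the inner loop and then turn to the full algorithm. For a call of \inner{} at $w$ and a number $\nu\ge0$, define the Lagrangian gap
\[
\Delta'(\nu)=\phi(w)-\E_k[\ell_{\theta_k}(w,\nu)].
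\]
Its value $\Delta'(0)=\phi(w)-\E_k[F_{\theta_k}(w)]$ is the inner maximization error of Wen and Yang.

\begin{theorem}[Convergence of Inner Maximization]\label{thm:inner}
Let $\A=\A_\epsilon$ and fix $w$. For all $\eta>0$ and $\nu\ge0$,
\begin{equation}\label{eq:gap}
\Delta'(\nu)\le\frac{(\mu_1-\nu)^2}{2\eta K}+\frac{\eta G^2}{2}.
\end{equation}
In particular, if $\mu_1>0$ and $\eta=\mu_1/(G\sqrt K)$, then $\Delta'(\nu)\le G\mu_1/\sqrt K$ for $0\le\nu\le2\mu_1$.

With this step size, suppose also that the family is likelihood-based and that $\mu^*$ minimizes the dual function $Q(\mu)=\max_{\theta\in\Theta}\ell_\theta(w,\mu)$ over $\mu\ge0$. Then, for the constant $\mu_C=\mu^*+\mu_1>\mu^*$,
\begin{equation}\label{eq:kl}
\E_k[D_{\mathrm{KL}}(P_0\|P_{\theta_k})]\le\epsilon+\frac{G\,|\mu_C-\mu_1|}{\sqrt K\,(\mu_C-\mu^*)}+R+C_1 .
\end{equation}
\end{theorem}

Appendix~\ref{app:inner} contains the proof. The case $\nu=0$ and the bound \eqref{eq:kl} form Theorem~1 of \citet{wen2026}, with the constant $\mu_C$ made explicit. The next theorem does not use \eqref{eq:kl}.

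Call $\nu\ge0$ a \emph{multiplier at $u$} if
\begin{equation}\label{eq:mult}
\ell_\theta(u,\nu)\le\phi(u)\qquad\text{for every $\theta$ that \inner{} can return.}
\end{equation}
If the returned models lie in $\A$, then $0$ is a multiplier at every point. The original proof works in this case: its lower bound on $\phi(\hat w_j)$ begins with $\phi(\hat w_j)\ge F_{\theta^{(j)}}(\hat w_j)$, which is \eqref{eq:mult} with $\nu=0$.

\begin{theorem}[Convergence of \gas]\label{thm:outer}
Let $D=M(w_1)-\inf\phi$ and $\lambda=\sqrt{D/(\beta L^2H)}$. For each $u$, let $\nu(u)$ be a multiplier at $u$, and put $\Delta=\E_{j,k}[\Delta'_j(\nu(\hat w_j))]$, where $\Delta'_j$ is the gap in round $j$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\E_{j,k}\Big[\|\nabla\phi_{\frac1{2\beta}}(w_j)\|^2\Big]\le4\beta\Delta+\frac{V_1}{\sqrt n}+\frac{V_2}{\sqrt H},
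\end{equation}
where $V_1=8\beta\bar f\sqrt{\log(2/\delta)}$ and $V_2=4L\sqrt{\beta D}$. The same holds with $V_1\sqrt{2/(nH)}$ in place of $V_1/\sqrt n$. In particular:
\begin{enumerate}
\item[(a)] If the returned models lie in $\A$, as they always do for $\A=\Theta$, then \eqref{eq:main} holds with $\Delta$ equal to the average inner maximization error $\Delta'=\E_{j,k}[\Delta'_j(0)]$.
\item[(b)] If $\A=\A_\epsilon$, each call starts from $\mu_1>0$ with $\eta=\mu_1/(G\sqrt K)$, and $\nu(\cdot)\le2\mu_1$ (for instance $\nu\equiv0$), then $\Delta\le G\mu_1/\sqrt K$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:outer} contains the proof. The case $\nu\equiv0$ is Theorem~2 of \citet{wen2026}, with the same step size and the same constants. The idea is that stationarity at $w_j$ is controlled by $\phi(w_j)-\phi(\hat w_j)$. A single Lagrangian bounds both terms: $\phi(w_j)\le\ell_{\theta_k}(w_j,\mu_k)$ by weak duality, and $\phi(\hat w_j)\ge\ell_{\theta_k}(\hat w_j,\nu(\hat w_j))$ by \eqref{eq:mult}. The change in its first argument telescopes along the outer loop, and the change in its second argument telescopes along the inner loop.

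\textbf{Impact of infeasible inner iterates.}
Let $\A=\A_\epsilon$. If the inner problem at $u$ has no duality gap, an optimal dual variable $\mu^*(u)$ is a multiplier at $u$, whether or not the iterates are feasible. If in addition $J(\theta_0)\le\epsilon-s$ for some $\theta_0$ and $s>0$, then $\ell_{\theta_0}(u,\mu^*(u))\le\phi(u)$ gives $\mu^*(u)\le2\bar f/s$. Part~(b) then applies whenever $\mu_1\ge\bar f/s$. On the other hand, some condition such as \eqref{eq:mult} is needed in any proof.

\begin{proposition}\label{prop:example}
For $\A=\A_\epsilon$, Assumption~\ref{asm} alone does not imply \eqref{eq:main}, either with $\Delta=\Delta'$ or with $\Delta=G\mu_1/\sqrt K$, even for likelihood-based families.
\end{proposition}

An example with two models is given in Appendix~\ref{app:example}.

\section{Conclusion}

The stationary convergence of \gas{} follows from one Lagrangian comparison, two telescoping sums and one martingale bound. The same lines cover infeasible inner iterates when bounded multipliers exist. They also show that the sampling error vanishes as $H$ grows, even with one sample per round.

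\textbf{Future Directions}.
The analysis assumes exact maximization of the Lagrangian. Controlling the error of the policy optimization steps used in practice is a separate problem, which we do not address.

\appendix

\section{Theorem Proofs}

\subsection{Proof of Theorem~\ref{thm:inner}}\label{app:inner}

Write $v_k=J(\theta_k)-\epsilon$, so that $|v_k|\le G$.

\subsubsection{Bound of the Lagrangian Gap}

Every $\theta\in\A_\epsilon$ satisfies $F_\theta(w)\le\ell_\theta(w,\mu_k)\le\ell_{\theta_k}(w,\mu_k)$, so $\phi(w)\le\ell_{\theta_k}(w,\mu_k)$. Since $\nu\ge0$, we also have $(\mu_{k+1}-\nu)^2\le(\mu_k+\eta v_k-\nu)^2$. These two facts give, in turn,
\begin{equation}\label{eq:innerstep}
\phi(w)-\ell_{\theta_k}(w,\nu)\le(\nu-\mu_k)v_k\le\frac{(\mu_k-\nu)^2-(\mu_{k+1}-\nu)^2}{2\eta}+\frac{\eta G^2}{2}.
\end{equation}
Averaging over $k$ proves \eqref{eq:gap}. If $|\mu_1-\nu|\le\mu_1$ and $\eta=\mu_1/(G\sqrt K)$, each term on the right of \eqref{eq:gap} is at most $G\mu_1/(2\sqrt K)$. \qed

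\subsubsection{Bound of the KL Divergence}

We have
\[
Q(\mu_k)\ge Q(\mu^*)\ge\ell_{\theta_k}(w,\mu^*)=Q(\mu_k)+(\mu_k-\mu^*)v_k ,
\]
so $v_k\le0$ whenever $\mu_k>\mu^*$. Thus the dual variable can increase only from a value at most $\mu^*$, and then by at most $\eta G\le\mu_1$. It therefore never exceeds $\mu_C=\mu^*+\mu_1$. Since $\eta v_k\le\mu_{k+1}-\mu_k$,
\[
\E_k[J(\theta_k)]-\epsilon\le\frac{\mu_C-\mu_1}{\eta K}=\frac{G\,|\mu_C-\mu_1|}{\sqrt K\,(\mu_C-\mu^*)}.
\]
Jensen's inequality gives $-\log p_\theta(x)\le\E_{z\sim q(\cdot|x)}[\log(q(z|x)/p_\theta(x,z))]$. Integrating against $P_0$, subtracting $h(P_0)$ and using \eqref{eq:elbo}, we obtain $D_{\mathrm{KL}}(P_0\|P_\theta)\le J(\theta)+R+C_1$. This proves \eqref{eq:kl}. \qed

\subsection{Proof of Theorem~\ref{thm:outer}}\label{app:outer}

We use two textbook facts.
\begin{itemize}
\item \emph{Gradient of the envelope} (\citealp[Theorem~31.5]{rockafellar1970}; in this form, \citealp[Eq.~(1.3)]{davis2018}). If $\phi+\frac\beta2\|\cdot\|^2$ is finite and convex, then $M$ is continuously differentiable and $\nabla M(w)=2\beta(w-\hat w)$.
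\item \emph{Azuma--Hoeffding inequality} \citep[Lemma~A.7]{cesa2006}. If $Y_1,\dots,Y_N$ take values in $[-B,B]$ and are adapted to a filtration $(\mathcal F_t)$, then $\frac1N\sum_t(\E[Y_t|\mathcal F_{t-1}]-Y_t)\le B\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$.
\end{itemize}

\begin{proof}
The function $\phi+\frac\beta2\|\cdot\|^2$ is a finite-valued supremum of convex functions. Hence $\|\nabla M(w_j)\|=2\beta r_j$, where $r_j=\|w_j-\hat w_j\|$. Also, $\phi+\beta\|\cdot-w_j\|^2$ is $\beta$-strongly convex with minimizer $\hat w_j$. Comparing its values at $w_j$ and $\hat w_j$ gives
\begin{equation}\label{eq:growth}
\tfrac{3\beta}{2}r_j^2\le\phi(w_j)-\phi(\hat w_j).
\end{equation}

\emph{One round.} Put $\nu_j=\nu(\hat w_j)$ and $d_j(x)=f(w_j,x)-f(\hat w_j,x)$. Define the inner error and the sampling error by
\[
e_j=\phi(w_j)-\ell_{\theta^{(j)}}(w_j,\nu_j),\qquad
Z_j=\E_{x\sim P_{\theta^{(j)}}}[d_j(x)]-\frac1n\sum_{i=1}^nd_j(x_{j,i}).
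\]
By \eqref{eq:growth}, then \eqref{eq:mult} at $\hat w_j$, and then the smoothness of each $f(\cdot,x_{j,i})$,
\begin{equation}\label{eq:chain}
\begin{aligned}
\tfrac{3\beta}{2}r_j^2\le\phi(w_j)-\ell_{\theta^{(j)}}(\hat w_j,\nu_j)
&=e_j+Z_j+\frac1n\sum_{i=1}^nd_j(x_{j,i})\\
&\le e_j+Z_j+\langle g_j,w_j-\hat w_j\rangle+\tfrac\beta2r_j^2 .
\end{aligned}
\end{equation}
The quantities $w_j$, $\nu_j$ and the inner iterates of round $j$ do not depend on $k_j$, so $\E_{j,k}[e_j]=\Delta$. If $D=0$, then $w_j=w_1$ minimizes $M$, so $r_j=Z_j=0$ and \eqref{eq:chain} gives $\Delta\ge0$, as required. Assume now that $D>0$.

\emph{Summation.} Using $\hat w_j$ as a trial point in the definition of $M(w_{j+1})$, and $\|g_j\|\le L$, we get
\[
M(w_{j+1})\le\phi(\hat w_j)+\beta\|w_j-\lambda g_j-\hat w_j\|^2\le M(w_j)-2\beta\lambda\langle g_j,w_j-\hat w_j\rangle+\beta\lambda^2L^2 .
\]
Since $M\ge\inf\phi$, the inner products in \eqref{eq:chain} have average at most $\frac{D}{2\beta\lambda H}+\frac{\lambda L^2}{2}=L\sqrt{D/(\beta H)}$. Subtract $\frac\beta2r_j^2$ from \eqref{eq:chain}, multiply by $4\beta$, and average:
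\begin{equation}\label{eq:path}
\E_{j,k}\big[\|\nabla M(w_j)\|^2\big]\le4\beta\Delta+4\beta\,\E_{j,k}[Z_j]+\frac{V_2}{\sqrt H}.
\end{equation}

\emph{Sampling error.} Reveal the $nH$ seeds in lexicographic order, and let $Y_{j,i}=\E_\kappa[d_j(x_{j,i})]\in[-2\bar f,2\bar f]$. For each fixed $\kappa$, both $d_j$ and $\theta^{(j)}$ are determined by the seeds of earlier rounds. Hence $(Y_{j,i})$ is adapted, and the mean of $Y_{j,i}$ given the preceding seeds is $\E_\kappa\E_{x\sim P_{\theta^{(j)}}}[d_j(x)]$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:noise}
4\beta\,\E_{j,k}[Z_j]\le8\beta\bar f\sqrt{\frac{2\log(1/\delta)}{nH}}\le V_1\sqrt{\frac{2}{nH}} .
\end{equation}
With \eqref{eq:path}, this proves the second form of the bound for every $H$, and \eqref{eq:main} for $H\ge2$.

For $H=1$, \eqref{eq:main} holds surely. Indeed, $|d_1|\le Lr_1$ and $\beta r_1^2=M(w_1)-\phi(\hat w_1)\le D$, so the first line of \eqref{eq:chain} gives $\beta r_1^2\le e_1+L\sqrt{D/\beta}$. Multiplying by $4\beta$ and averaging yields $\|\nabla M(w_1)\|^2\le4\beta\Delta+V_2$.

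Finally, (a) is the choice $\nu\equiv0$, and (b) is \eqref{eq:gap} applied in each round.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

On the sample space $\{0,1,2\}$, take $P_0=(1,0,0)$ and two models $P_a=(\frac12,\frac12,0)$ and $P_b=(\frac13,0,\frac23)$. Let $J$ be the negative log-likelihood, so that $J(a)=\log2$, $J(b)=\log3$, and \eqref{eq:elbo} holds with a trivial latent variable. For $w\in\mathbb R$, set
\[
f(w,0)=0,\qquad f(w,1)=\sin w,\qquad f(w,2)=3 .
\]
Start from $w_1=0$ with dual variable $1$. Given $n,K,H$ and $\eta$, let $\epsilon=\log3-\gamma$, where $\gamma=\min\{\log\frac32,\frac1{\eta KH}\}$. Only $a$ is feasible, so $\phi(w)=\frac12\sin w$. The constants $\beta=L=1$, $\bar f=3$, $G=\log3$ and $D$ do not depend on $n,K,H$.

As long as $\mu\le2$, we have $\ell_b(w,\mu)-\ell_a(w,\mu)\ge\frac32-2\log\frac32>0$. The inner step then selects $b$ and raises $\mu$ by $\eta\gamma\le1/(KH)$. Hence $\mu\le2$ throughout the run, with or without resets. All samples lie in $\{0,2\}$, so $g_j=0$ and $w_j=0$ for every $j$.

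Since $\phi'(0)\ne0$, the point $0$ is not its own proximal point. The left side of \eqref{eq:main} is therefore the fixed positive number $|M'(0)|^2$. For fixed $\delta$ and large $n,K,H$, the right side is smaller than this number, both for $\Delta=\Delta'=-2$ and for $\Delta=G/\sqrt K$. \qed

\end{document}
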